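# A Direct Proof that GMM is Inadmissible Under Weak Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andrews and Mikusheva showed that when identification strength is bounded and the loss is bounded and uniformly convex, every admissible estimator in the weak-GMM limit experiment is uniformly continuous in the moments. Their argument passes through a complete class theorem. We give a short direct proof that uses no priors. If an estimator takes distant values at nearby data realizations, we move those values toward each other. Jensen's inequality and an exchange of two independent draws show that risk then falls at every parameter value. The proof covers finite- and infinite-dimensional experiments, improves the constant in the modulus of continuity, and gives a formula for a dominating estimator.

Keywords: Admissibility, Weak Identification, GMM, Symmetrization

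JEL Codes: C13, C26, C44

## 1 Introduction

A generalized method of moments (GMM) estimate can move a long way in response to a small change in the sample moments. Under weak identification this instability survives in large samples, and Andrews and Mikusheva (2022b, henceforth AM) showed that it is costly. Working in the Gaussian limit experiment of Andrews and Mikusheva (2022a), they proved that a bound on identification strength forces admissible estimators to be uniformly continuous. This is their main theorem, from which they deduce that GMM is inadmissible.

AM reach this conclusion through Bayes rules, in the tradition of Sacks (1963). They invoke an extension of a complete class theorem of Brown (1986), under which an admissible estimator is an almost-everywhere limit of Bayes rules for finitely supported priors. They then differentiate the posterior risk in the data, convert the resulting bound into a bound on its minimizer, and pass to the limit. We know of no other proof. A recent note (Andrews and Mikusheva 2026) constructs estimators that dominate two-stage least squares under squared error loss, with no bound on identification strength. That result is specific to linear instrumental variables and does not yield the continuity theorem.

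We prove the continuity theorem from the definition of admissibility. When identification strength is bounded, two nearby realizations of the moments have nearly the same likelihood ratio, whatever the parameter. Suppose an estimator takes distant values at these realizations, and move each value slightly toward the other. The linear parts of the two changes in loss almost cancel, while the two gains from convexity add up. Making this adjustment for all such pairs at once gives a single risk inequality, and the theorem follows after modifying the estimator on a null set.

The tools are classical. Removing randomization by Jensen's inequality goes back to Hodges and Lehmann (1950). The symmetrization is the basic identity for exchangeable pairs (Stein 1986). Related symmetric forms, on the parameter space rather than the sample space, appear in the sufficient conditions for admissibility of Eaton (1992). Andrews and Mikusheva (2026) also move an estimator part of the way toward another statistic on a chosen event and appeal to convexity. Here that statistic is the estimator itself, evaluated at an independent draw, and this choice produces the cancellation.

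Section 2 sets out the model. Section 3 states the continuity theorem, describes the dominating estimator, and treats squared error loss and GMM. Appendix A contains the proofs.

## 2 Setting

We adopt the setting of AM. The structural parameter $\theta^*$ lies in a compact space $\Theta$, and $\mathcal C$ is the space of continuous functions from $\Theta$ to $\mathbb R^k$, with norm $\|g\|_\infty=\max_j\sup_\theta|g_j(\theta)|$. We observe one draw of the moment process
$$g\sim\mathcal{GP}(m,\Sigma),$$
where the covariance function $\Sigma$ is known and the unknown mean satisfies $m(\theta^*)=0$.

Throughout, $G$ and $H$ are independent $\mathcal{GP}(0,\Sigma)$ processes. As usual they are Borel Gaussian elements of a separable closed subspace of $\mathcal C$. Separability is automatic when $\Theta$ is metrizable, and holds for the tight limit in any uniform central limit theorem. We write $S$ for the support of $G$.

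An estimator is a measurable map $\delta:\mathcal C\to\mathcal A$, where $\mathcal A\subset\mathbb R^p$ is compact and convex. Its risk at $\gamma=(\theta^*,m)$ is $R_\gamma(\delta)=\mathbb E_m[L(\delta(g),\theta^*)]$. The loss is continuous in the action and satisfies $0\le L\le\bar L<\infty$.¹ It is also uniformly convex.

**Definition 1** *The loss is uniformly convex if, for some strictly increasing $\kappa:\mathbb R_+\to\mathbb R_+$ and all $a,b\in\mathcal A$, $\theta\in\Theta$ and $t\in[0,1]$,*
$$L\big((1-t)a+tb,\theta\big)\le(1-t)L(a,\theta)+tL(b,\theta)-t(1-t)\kappa(\|a-b\|).\tag{1}$$

Setting $a=b$ shows that $\kappa(0)=0$. Since $\kappa$ need not be onto, we define
$$\kappa^{-1}(y)=\sup\{x\in[0,\operatorname{diam}\mathcal A]:\kappa(x)\le y\}.$$
This function is nondecreasing and satisfies $\kappa^{-1}(\kappa(x))=x$ on $[0,\operatorname{diam}\mathcal A]$. It therefore vanishes at zero and maps onto that interval, so it is continuous.

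¹ *AM set $\bar L=\sup L$ and use it as a bound on $|L|$. We use only $|L(a,\theta)-L(b,\theta)|\le\bar L$. For a loss of either sign our results thus hold with $2\sup|L|$ in place of $\bar L$, which still implies their bound.*

### 2.1 Identification Strength and Likelihood Ratios

For a continuous linear functional $\eta$ on $\mathcal C$ with operator norm $\|\eta\|^*$, let $m_\eta(\cdot)=\mathbb E[G(\cdot)\eta(G)]$. The parameters with identification strength at most $W<\infty$ are
$$\Gamma_W=\{(\theta^*,m_\eta):\theta^*\in\Theta,\ \|\eta\|^*\le W,\ m_\eta(\theta^*)=0\}.$$
The continuity theorem uses only the following property of the model. Its first part is the Cameron–Martin formula.

**Lemma 1** *If $\|\eta\|^*\le W$, then $\mathcal{GP}(m_\eta,\Sigma)$ has density $\ell(g)=\exp\{\eta(g)-\frac12\mathbb E[\eta(G)^2]\}$ with respect to $\mathcal{GP}(0,\Sigma)$, and*
$$|\ell(g)-\ell(h)|\le W\|g-h\|_\infty\,\frac{\ell(g)+\ell(h)}{2}\qquad\text{for all }g,h\in\mathcal C.\tag{2}$$

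Since $\ell>0$, all of these distributions have the same null sets.

## 3 Admissibility

**Definition 2** *An estimator $\delta$ is admissible on a nonempty set $\widetilde\Gamma$ if no estimator has weakly lower risk throughout $\widetilde\Gamma$ and strictly lower risk somewhere in $\widetilde\Gamma$.*

**Definition 3** *Let $\omega$ be continuous at zero with $\omega(0)=0$. An estimator $\delta$ is almost-surely uniformly continuous with modulus $\omega$ if it agrees almost surely with some $\delta^*$ satisfying $\|\delta^*(g)-\delta^*(h)\|\le\omega(\|g-h\|_\infty)$ for all $g,h\in S$.*

**Theorem 1** *Let the loss be bounded, continuous and uniformly convex, as in Section 2. If $\delta$ is admissible on some $\widetilde\Gamma\subseteq\Gamma_W$, then it is almost-surely uniformly continuous with modulus*
$$\omega(x)=\kappa^{-1}\big(\tfrac12\bar LWx\big).$$

Theorem 1 of AM has the same hypotheses and the larger modulus $\kappa^{-1}(2\bar LWx)$, so it follows at once.

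The proof rests on one construction. For any estimator $\delta$ and any $t\in[0,1)$, let
$$D_t(g,h)=(1-t)\,\kappa\big(\|\delta(g)-\delta(h)\|\big)-\tfrac12\bar LW\|g-h\|_\infty .$$
This symmetric function is positive when the estimates at $g$ and $h$ are too far apart. Having observed $g$, draw a pure-noise process $H$. If $D_t(g,H)>0$, move the estimate a fraction $t$ of the way toward $\delta(H)$. Averaging over $H$ gives
$$\delta_t(g)=\mathbb E\Big[\delta(g)+t\big(\delta(H)-\delta(g)\big)1\{D_t(g,H)>0\}\Big].\tag{3}$$
This is an average of points of $\mathcal A$, so it lies in $\mathcal A$.

**Proposition 1** *For every estimator $\delta$, every $t\in(0,1)$, and every $\gamma\in\Gamma_W$ with likelihood ratio $\ell$,*
$$R_\gamma(\delta)-R_\gamma(\delta_t)\ \ge\ t\,\mathbb E\big[\ell(G)\max\{D_t(G,H),0\}\big].$$

The right side is strictly positive unless $D_t(G,H)\le0$ almost surely. For an admissible $\delta$, letting $t\downarrow0$ therefore gives the inequality of Theorem 1 for almost every pair of realizations. It remains only to remove the exceptional pairs.

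The same argument shows that if $\delta$ violates the conclusion of Theorem 1, then for all small $t>0$ the estimator $\delta_t$ has strictly lower risk at every point of $\Gamma_W$. Computing $\delta_t$ requires $W$, $\bar L$ and $\kappa$. We make no claim that it is itself admissible, or that the gain is large.

For squared error loss, AM obtain a Lipschitz bound (their Theorem 2). This is not needed for Theorem 1, but our method recovers it if the step size in (3) is allowed to depend on $\delta(g)$.

**Theorem 2** *Let $L(a,\theta)=\|a-r(\theta)\|^2$ with $\bar r=\sup_\theta\|r(\theta)\|<\infty$. If $\delta$ is admissible on some $\widetilde\Gamma\subseteq\Gamma_W$, then it is almost-surely uniformly continuous with modulus $\omega(x)=\bar rWx$.*

The Lipschitz constant stated by AM is $\bar r\sqrt p\,W$.

### 3.1 Application to GMM

The GMM estimator is $\delta^{GMM}(g)=\alpha(\hat\theta(g))$, where $\alpha(\theta)=\arg\min_{a\in\mathcal A}L(a,\theta)$ and $\hat\theta(g)$ minimizes $g(\theta)'\Xi(\theta)g(\theta)$ for a weight function $\Xi$. Like AM, we suppose that ties are broken without regard to the scale of $g$. GMM is then scale-invariant: $\delta^{GMM}(cg)=\delta^{GMM}(g)$ for all $c>0$.

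**Corollary 1** *Let the loss be as in Theorem 1, and let $\delta$ be scale-invariant and not almost surely constant. Suppose that either (i) $S$ is finite-dimensional or (ii) $\delta$ is continuous at almost every $g$. Then for each $W<\infty$ and all sufficiently small $t>0$, the estimator $\delta_t$ has strictly lower risk than $\delta$ throughout $\Gamma_W$. In particular, $\delta$ is inadmissible on every nonempty subset of $\Gamma_W$.*

Condition (i) covers linear instrumental variables and finite $\Theta$. Condition (ii) is the hypothesis of the continuous mapping theorem that links the limit experiment to the finite-sample problem. It holds for GMM when $\Xi$ and $\alpha$ are continuous and the minimizer $\hat\theta$ is almost surely unique.²

² *Lemma 2 of AM states that scale invariance and almost-sure uniform continuity imply almost-sure constancy, without (i) or (ii). Some such condition is needed in infinite dimensions. There we can choose continuous linear functionals $\eta_i$ such that the $\eta_i(G)$ are independent standard normals. The function $s(g)=\limsup_n\big(n^{-1}\sum_{i\le n}\eta_i(g)^2\big)^{1/2}$ is positively homogeneous and equals one almost surely. Hence every estimator $\delta$ agrees almost surely with the scale-invariant estimator $\delta(g/s(g))$, set to a constant where $s(g)\in\{0,\infty\}$. This issue does not affect Theorems 1 and 2.*

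## Appendix A: Proofs

**Proof of Lemma 1** For any continuous linear functional $\zeta$, the pair $(\zeta(G),\eta(G))$ is centered normal with covariance $\zeta(m_\eta)$. Hence
$$\mathbb E\big[\ell(G)e^{\zeta(G)}\big]=\exp\big\{\zeta(m_\eta)+\tfrac12\mathbb E[\zeta(G)^2]\big\}=\mathbb E\big[e^{\zeta(G+m_\eta)}\big],$$
which identifies $\ell$ as the density. The exponential function lies below its chords, so integrating it between $x$ and $y$ gives $|e^x-e^y|\le|x-y|(e^x+e^y)/2$. Take $x=\log\ell(g)$ and $y=\log\ell(h)$, for which $|x-y|=|\eta(g-h)|\le W\|g-h\|_\infty$. $\Box$

**Proof of Proposition 1** Write $f(g)=L(\delta(g),\theta^*)$ and $I=1\{D_t(G,H)>0\}$. Applying Jensen's inequality to (3), and then (1), gives
$$R_\gamma(\delta)-R_\gamma(\delta_t)\ge t\,\mathbb E\Big[I\,\ell(G)\Big\{f(G)-f(H)+(1-t)\kappa\big(\|\delta(G)-\delta(H)\|\big)\Big\}\Big].\tag{4}$$
Exchanging $G$ and $H$ changes neither their joint distribution nor $I$. This gives the two equalities below, while the inequality follows from (2) and $|f(G)-f(H)|\le\bar L$:
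$$\begin{aligned}
\mathbb E\big[I\,\ell(G)\{f(G)-f(H)\}\big]
&=\tfrac12\,\mathbb E\big[I\,\{\ell(G)-\ell(H)\}\{f(G)-f(H)\}\big]\\
&\ge-\tfrac12\bar LW\,\mathbb E\Big[I\,\|G-H\|_\infty\frac{\ell(G)+\ell(H)}2\Big]\\
&=-\tfrac12\bar LW\,\mathbb E\big[I\,\ell(G)\|G-H\|_\infty\big].
\end{aligned}$$
These expectations are finite because $\mathbb E[\ell(G)]=1$ and $\frac12\bar LW\|G-H\|_\infty\le\kappa(\operatorname{diam}\mathcal A)$ when $I=1$. The right side of (4) is therefore at least $t\,\mathbb E[I\,\ell(G)D_t(G,H)]$. $\Box$

The next lemma passes from almost every pair to every pair.

**Lemma 2** *Let $\omega$ be continuous with $\omega(0)=0$. If $\|\delta(G)-\delta(H)\|\le\omega(\|G-H\|_\infty)$ almost surely, then $\delta$ is almost-surely uniformly continuous with modulus $\omega$.*

**Proof of Lemma 2** Let $K\subseteq S\times\mathcal A$ be the support of $(G,\delta(G))$. It is closed and, by separability, has probability one. Any two points $(g,a),(h,b)\in K$ satisfy
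$$\|a-b\|\le\omega(\|g-h\|_\infty).$$
Otherwise the inequality would fail on a product of neighborhoods of these points, which has positive probability by independence.

Taking $g=h$ shows that $K$ is the graph of a function $\delta^*$. This function has modulus $\omega$ and equals $\delta$ almost surely. Its domain has probability one, and is closed because $K$ is closed and $\mathcal A$ is compact. The domain is therefore all of $S$. $\Box$

**Proof of Theorem 1** Suppose that $D_0(G,H)>0$ with positive probability. Since $D_t\uparrow D_0$ as $t\downarrow0$, the same is true of $D_t(G,H)$ for all small $t>0$. By Proposition 1, $\delta_t$ then has strictly lower risk than $\delta$ throughout $\Gamma_W$, contradicting admissibility.

Hence $D_0(G,H)\le0$ almost surely, and so $\|\delta(G)-\delta(H)\|\le\kappa^{-1}(\frac12\bar LW\|G-H\|_\infty)$ almost surely. Apply Lemma 2. $\Box$

This completes the proof of the main theorem. We turn to the two supplementary results.

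**Proof of Theorem 2** It suffices to show that if $\bar r<1$, then $\|\delta(G)-\delta(H)\|\le W\|G-H\|_\infty$ almost surely. In the general case, divide $r$, $\mathcal A$ and $\delta$ by any $s>\bar r$, let $s\downarrow\bar r$ along a sequence, and apply Lemma 2.

So suppose $\bar r<1$ and fix $\gamma=(\theta^*,m_\eta)\in\Gamma_W$ with $\|\eta\|^*\le W$. Write $a=\delta(G)$, $b=\delta(H)$, $r=r(\theta^*)$, and
$$I=1\{\|a-b\|>W\|G-H\|_\infty\},\qquad w(a)=e^{\|a\|^2/2},\qquad\bar w=\max_{\mathcal A}w.$$
For $0<t<1/\bar w$, the estimator $\tilde\delta_t(G)=\mathbb E[a+t\,w(a)(b-a)I\mid G]$ takes values in $\mathcal A$ and does not depend on $\gamma$. Apply Jensen's inequality, expand the square, and exchange $G$ and $H$ in half of the linear term. This gives
$$R_\gamma(\delta)-R_\gamma(\tilde\delta_t)\ge\mathbb E\Big[I\big\{tT-t^2\ell(G)w(a)^2\|a-b\|^2\big\}\Big],\tag{5}$$
where
$$T=(a-b)'\big\{\ell(G)w(a)(a-r)-\ell(H)w(b)(b-r)\big\}.$$

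On the event $I=1$, let $x$, $y$ and $\rho$ be the inner products of $a$, $b$ and $r$ with $(a-b)/\|a-b\|$, and let $\lambda=\eta(G-H)/\|a-b\|$. Then
$$x-y=\|a-b\|,\qquad x^2-y^2=\|a\|^2-\|b\|^2,\qquad|\rho|\le\bar r,\qquad|\lambda|\le1.$$
It follows that $T=\ell(G)w(a)(x-y)\{F(x)-F(y)\}$, where
$$F(z)=(z-\rho)e^{(z^2-x^2)/2+\lambda(z-x)},\qquad\frac{dF}{dz}=\{1+(z-\rho)(z+\lambda)\}\,e^{(z^2-x^2)/2+\lambda(z-x)}.$$
The factor in braces is at least $1-(\rho+\lambda)^2/4\ge1-(1+\bar r)^2/4>0$. Since $\mathcal A$ is bounded, $dF/dz\ge\varepsilon$ on $[y,x]$ for some $\varepsilon\in(0,1)$ that depends only on $\bar r$ and $\mathcal A$.

The right side of (5) is thus at least
$$t(\varepsilon-t\bar w)\,\mathbb E\big[I\,\ell(G)w(a)\|a-b\|^2\big].$$
For $0<t<\varepsilon/\bar w$ this is positive at every $\gamma\in\Gamma_W$ unless $I=0$ almost surely. Admissibility therefore forces $I=0$ almost surely. $\Box$

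**Proof of Corollary 1** By the proof of Theorem 1, it suffices to show that $\delta$ does not agree almost surely with any continuous $\delta^*$ on $S$. Suppose that it does. We use the standard fact that the support $S$ of a centered Gaussian measure is a linear space.

For each $n$ we have $\delta(G/n)=\delta^*(G/n)$ almost surely. Under (i), this holds because $G/n$ and $G$ both have positive Lebesgue densities on $S$. Under (ii), scale invariance implies that $\delta$ is almost surely continuous at $G/n$. The functions $\delta$ and $\delta^*$ agree on a dense subset of $S$, and hence at every point of $S$ where $\delta$ is continuous.

In either case $\delta(G)=\delta(G/n)=\delta^*(G/n)\to\delta^*(0)$ almost surely. Thus $\delta$ is almost surely constant, contrary to assumption. $\Box$
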